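# A corrected wild bootstrap theorem for multiple imputation with regular estimators, using a change of measure

Claude

*Autonomous unpublished manuscript*

*Abstract:* Guan and Yang (2024) proposed a wild bootstrap for multiple imputation and stated that it is consistent for a fixed number of posterior imputations and any asymptotically linear full sample estimator. That statement is false, so we prove a corrected one. We assume an estimator with an i.i.d. influence function, a smooth and correctly specified parametric imputation model, standard likelihood asymptotics, and consistent plug-in estimates. Their bootstrap then omits one explicit variance term and is consistent exactly when this term vanishes. Adding one normal variable to each replicate restores consistency. The proof compares the actual imputations with imputations at the true parameter and uses no martingale theory. For nonregular estimators it applies under an extra joint limit condition; without that condition, both bootstraps can fail for nearest neighbor matching.

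*Key words and phrases:* Contiguity; Influence function; Matching; Posterior draw; Weighted bootstrap.

## 1. Introduction

Incomplete data are often analyzed by multiple imputation (MI): the gaps are filled $m$ times, and a full sample estimator is averaged over the completed data sets (Rubin, 1987). Rubin's variance estimator can be inconsistent when the imputation and the analysis are not congenial (Meng, 1994; Nielsen, 2003). Alternatives include sandwich formulas (Robins and Wang, 2000; Yu, D'Agostino McGowan and Williamson, 2026) and resampling followed by fresh imputation (Bartlett and Hughes, 2020; von Hippel and Bartlett, 2021).

Guan and Yang (2024), henceforth GY, proposed a wild bootstrap that does not repeat the imputation for each replicate. Their Theorem 1 asserts its consistency for fixed $m$. Their argument, the only one we know, combines a martingale representation, the martingale central limit theorem (Hall and Heyde, 1980), and a resampling theorem for martingale difference arrays (Pauly, 2011).

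The theorem cannot be proved as stated, because it fails for two separate reasons. First, all imputed values in one data set share a posterior draw of the parameter, and the bootstrap misses the variance of that draw. This happens already for a normal mean (Example 1). Second, imputation can create correlation between the influence terms of a matching estimator, even when the imputation model is known (Proposition 1).

In this article, we correct the theorem and give it a short proof. Theorem 1 covers every fixed $m$ and every estimator with an i.i.d. influence function of finite positive variance. It assumes the likelihood asymptotics and plug-in consistency on which GY also rely. It adds a classical smoothness condition on the imputation density, which cannot simply be dropped (Remark 1). The theorem says exactly when the GY bootstrap is consistent, and shows that a one-term modification is consistent throughout this setting. Nonregular estimators are covered only under a further condition (Corollary 1).

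The main idea is to impute at the true parameter. Each completed data set is then an ordinary random sample, and the units, each carrying its $m$ imputations, are i.i.d. One application of the ordinary central limit theorem handles them. A likelihood ratio returns us to the actual imputations, and a Gaussian integral gives the limit. We never expand a conditional mean of the influence function, and we need no conditional limit theorem for the imputed values. Nor do we assume that the linear expansion of the estimator remains valid on imputed data.

The ingredients have precedents. The change of measure is Le Cam's (van der Vaart, 1998, Chapters 6 and 7). To our recollection, Nielsen (2000, 2003) uses contiguity for simulated missing data, and Abadie and Imbens (2016) use it to account for an estimated propensity score. Normal limits for MI go back to Schenker and Welsh (1988). The extra variance caused by posterior draws was found by Wang and Robins (1998); see also von Hippel and Bartlett (2021). We therefore claim no novelty for the sampling limit itself. Our contribution is the corrected bootstrap theorem, its short proof, and the counterexamples.

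Section 2 introduces the estimators. Section 3 describes MI and the GY bootstrap and gives the first counterexample. Section 4 presents the change of measure and the main theorem. Section 5 treats extensions and their limits, and Section 6 concludes. The proofs are in the supplementary material at the end.

## 2. Background

### 2.1 General setup

Let $\mathbf L=(L_1,\dots,L_n)$ be an i.i.d. sample and $\hat\tau_n$ an estimator of a scalar $\tau$. We call $\hat\tau_n$ *regular* if

$$
\hat\tau_n-\tau=\frac1n\sum_{i=1}^n\psi(L_i)+o_P(n^{-1/2}),\qquad E\psi=0,\quad 0<E\psi^2<\infty. \tag{2.1}
$$

GY also allow *nonregular* estimators, whose influence terms may depend on the whole sample:

$$
\hat\tau_n-\tau=\frac1n\sum_{i=1}^n\psi_i(\mathbf L)+o_P(n^{-1/2}),\qquad E\psi_i=0,\quad E\psi_i^2<\infty. \tag{2.2}
$$

We work with (2.1) until Section 5.

### 2.2 Application to average causal effects

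In the application of GY, $L=(A,X,Y)$ consists of a binary treatment, covariates and the outcome $Y=Y(A)$. The target is $\tau=E\{Y(1)-Y(0)\}$. Under the usual conditions, regression and weighting estimators have the form (2.1), while matching estimators have the form (2.2). Ignorability and overlap serve to establish these expansions and play no further role. Example 1 and Proposition 1 satisfy both.

## 3. Multiple Imputation and Its Wild Bootstrap

### 3.1 General multiple imputation

Let $R_i$ indicate which components of $L_i$ are observed, and put $Z_i=(L_i,R_i)$. Let $O_i$ consist of $R_i$ and the observed components, and write $\mathbf O=(O_1,\dots,O_n)$. The $Z_i$ are i.i.d. from a parametric model with true parameter $\theta_0$. Let $\hat\theta$ be the maximum likelihood estimator based on $\mathbf O$. Let $k_\theta(Z)$ be the conditional density of the missing components given $O$.

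**Step MI-1.** Independently for $j=1,\dots,m$, draw $\theta^{*(j)}$ from the posterior given $\mathbf O$. Then complete each unit independently from $k_{\theta^{*(j)}}$, obtaining $Z_i^{*(j)}=(L_i^{*(j)},R_i)$.

**Step MI-2.** Apply $\hat\tau_n$ to each completed data set, and let $\hat\tau_{\rm MI}$ be the average of the $m$ results.

We also allow imputation at the maximum likelihood estimator, that is, $\theta^{*(j)}=\hat\theta$. Throughout, $m$ is fixed and $W_n=n^{1/2}(\hat\tau_{\rm MI}-\tau)$.

Let $\bar\psi_\theta(O)=E_\theta\{\psi(L)\mid O\}$, and let $\bar S_\theta(O)$ be the observed data score. Write $\dot\ell_\theta$ and $\ddot\ell_\theta$ for the gradient and Hessian of $\ell_\theta=\log k_\theta$. We omit the subscript when $\theta=\theta_0$. With $e(Z)=\psi(L)-\bar\psi(O)$, define

$$
\mathcal I=E(\bar S\bar S^{\mathsf T}),\qquad \Gamma=E(e\,\dot\ell^{\mathsf T}),\qquad v=E(e^2).
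$$

The complete data score is $\bar S+\dot\ell$, so this $\Gamma$ is the one in GY.

### 3.2 The bootstrap of Guan and Yang

Given estimates $\hat\Gamma$ and $\hat{\mathcal I}$, let $\hat\xi$ be the vector with the $n+nm$ coordinates

$$
\frac{\bar\psi_{\hat\theta}(O_i)+\hat\Gamma\hat{\mathcal I}^{-1}\bar S_{\hat\theta}(O_i)}{n^{1/2}}\quad(i\le n),
\qquad
\frac{\psi(L_i^{*(j)})-\bar\psi_{\hat\theta}(O_i)}{n^{1/2}m}\quad(i\le n,\ j\le m). \tag{3.1}
$$

Let $\mathcal D$ comprise the observed data, parameter draws, imputations and these estimates. Given $\mathcal D$, draw independent weights $u_k$ with mean zero, variance one and $E(|u_k|^3\mid\mathcal D)\le c_u$, where $c_u$ is a constant. The GY replicate is

$$
T^*=n^{-1/2}\sum_k\hat\xi_ku_k .
$$

We call a replicate $T$ *consistent* if

$$
\sup_r\big|P(n^{1/2}T\le r\mid\mathbf O)-P(W_n\le r)\big|\to0\quad\text{in probability}. \tag{3.2}
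$$

Theorem 1 of GY asserts (3.2) for $T^*$ with posterior draws, under either (2.1) or (2.2).

### 3.3 Issue of shared parameter draws

**Example 1.** Let $L=U\sim N(\theta,1)$ be observed with known probability $p\in(0,1)$, independently of its value, and let $\hat\tau_n$ be the sample mean. Take a uniform prior on a bounded open interval containing $\theta_0$. Here

$$
\bar\psi_\theta=R(U-\theta_0)+(1-R)(\theta-\theta_0),\qquad \bar S_\theta=R(U-\theta),\qquad \mathcal I=p,\qquad\Gamma=1-p.
$$

The likelihood, continuity, moment and Donsker conditions of GY all hold.

Suppose $N$ values are observed. Truncation to the interval is asymptotically negligible in total variation. We may therefore take $\hat\theta$ to be the observed mean and the posterior to be $N(\hat\theta,1/N)$. Then

$$
W_n=n^{1/2}(\hat\theta-\theta_0)
+\frac{1}{n^{1/2}m}\sum_j\sum_{i:R_i=0}(U_i^{*(j)}-\theta^{*(j)})
+\frac{n-N}{n^{1/2}m}\sum_j(\theta^{*(j)}-\hat\theta).
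$$

Given the $R_i$, the three terms are independent centered normal variables. Hence $W_n$ has a centered normal limit with variance

$$
\frac1p+\frac{1-p}{m}+\frac{(1-p)^2}{pm}.
$$

With normal weights, $n^{1/2}T^*$ given $\mathcal D$ is centered normal with variance $\sum_k\hat\xi_k^2$. For consistent $\hat\Gamma$ and $\hat{\mathcal I}$, this converges in probability to $1/p+(1-p)/m$. So (3.2) fails for every $m$.

For a causal version, take an independent $A\sim\mathrm{Bernoulli}(1/2)$ and $Y(a)=(a-1/2)U$. The inverse probability weighting estimator with propensity score $1/2$ is then the sample mean of $U$.

The example shows where the martingale argument breaks. Two imputed values in the same data set have covariance $1/N$ given $\mathbf O$. Their residuals are centered given $\mathbf O$, but not given the earlier residuals. Each covariance is small, but the number of pairs is of order $n^2$.

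## 4. A Change-of-Measure Representation of the MI Estimator

### 4.1 Imputation at the true parameter

This subsection uses Assumptions 1 and 2, stated below. Let $P$ be the joint law of the observed data, parameter draws and imputations. Let $Q$ generate the observed data and parameter draws in the same way, but then ignore the draws and impute from $k_{\theta_0}$. The two laws are related by

$$
\Lambda_n=\frac{dP}{dQ}=\prod_{j=1}^m\prod_{i=1}^n\frac{k_{\theta^{*(j)}}(Z_i^{*(j)})}{k_{\theta_0}(Z_i^{*(j)})}. \tag{4.1}
$$

A subscript $i$ will denote evaluation at $O_i$, and a subscript $ij$ evaluation at $Z_i^{*(j)}$. Under $Q$, each completed data set has exactly the law of the full sample. Thus (2.1) applies to it, and

$$
W_n=n^{-1/2}\sum_{i=1}^n\Big(\bar\psi_i+\frac1m\sum_{j=1}^me_{ij}\Big)+o_Q(1). \tag{4.2}
$$

Also under $Q$, the vectors

$$
V_i=\big((\bar\psi_i,\bar S_i),\,(e_{i1},\dot\ell_{i1}),\dots,(e_{im},\dot\ell_{im})\big)
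$$

are i.i.d., centered and square integrable. Given $O_i$, the last $m$ blocks are independent and centered. The covariance matrix $\Sigma$ of $V_i$ is therefore block diagonal. Under $Q$,

$$
n^{-1/2}\sum_iV_i\Rightarrow N(0,\Sigma),\qquad
\frac1n\sum_iV_iV_i^{\mathsf T}=\Sigma+o_Q(1),\qquad
\max_i|V_i|=o_Q(n^{1/2}). \tag{4.3}
$$

The first two statements are the central limit theorem and the law of large numbers. The third holds because square integrability gives $nQ(|V_1|>\epsilon n^{1/2})\to0$ for every $\epsilon>0$.

### 4.2 Corrected wild bootstrap for the MI estimator

Put $\kappa=1$ for posterior draws and $\kappa=0$ for imputation at $\hat\theta$.

**Step 1.** Compute $T^*$ as in Section 3.2.

**Step 2.** Draw an independent $u_0\sim N(0,1)$ and return

$$
T^\dagger=T^*+\Big(\frac{\kappa\hat\lambda}{nm}\Big)^{1/2}u_0,\qquad \hat\lambda=\hat\Gamma\hat{\mathcal I}^{-1}\hat\Gamma^{\mathsf T}.
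$$

We use three assumptions. Write $\|g\|_n^2=n^{-1}\sum_i|g(O_i)|^2$.

**Assumption 1 (Likelihood asymptotics).** We have $E\bar S=0$, the matrix $\mathcal I$ is finite and nonsingular, and

$$
n^{1/2}(\hat\theta-\theta_0)=\mathcal I^{-1}n^{-1/2}\sum_i\bar S_i+o_P(1).
$$

The conditional law of $n^{1/2}(\theta^{*(j)}-\hat\theta)$ given $\mathbf O$ converges weakly, in probability, to $N(0,\kappa\mathcal I^{-1})$.

**Assumption 2 (Imputation model).** The true conditional density is $k_{\theta_0}$, and the set where $k_\theta>0$ does not depend on $\theta$. On a ball around $\theta_0$, $\ell_\theta$ is twice continuously differentiable and $E\sup_\theta\|\ddot\ell_\theta(Z)\|<\infty$. The score identities hold: $E(\dot\ell\mid O)=0$ and $J:=E(\dot\ell\dot\ell^{\mathsf T})=-E\ddot\ell$.

**Assumption 3 (Plug-in estimates).** The estimates $\hat\Gamma$ and $\hat{\mathcal I}$ are consistent, $\hat{\mathcal I}$ is positive definite, and

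$$
\|\bar\psi_{\hat\theta}-\bar\psi\|_n+\|\bar S_{\hat\theta}-\bar S\|_n=o_P(1). \tag{4.4}
$$

Assumption 1 consists of the classical expansion of the maximum likelihood estimator and a weak form of the Bernstein–von Mises conclusion. GY also take both as standard. Assumption 2 is a Cramér-type condition that is not on their list. It replaces their Taylor expansion of $\bar\psi_\theta$ and their use of (2.1) on imputed data. Condition (4.4) follows from their continuity and Donsker conditions. Section S2 proves this and exhibits consistent $\hat\Gamma$ and $\hat{\mathcal I}$.

Define

$$
\sigma_m^2=\operatorname{var}(\bar\psi+\Gamma\mathcal I^{-1}\bar S)+v/m,\qquad \lambda=\Gamma\mathcal I^{-1}\Gamma^{\mathsf T}.
$$

We always have $\sigma_m^2>0$: if $v=0$, then $\Gamma=0$ and $\sigma_m^2=E\psi^2$.

**Theorem 1.** *Fix $m\ge1$, and suppose that (2.1) and Assumptions 1–3 hold. Then:*

*(a) $W_n\Rightarrow N(0,\sigma_m^2+\kappa\lambda/m)$.*

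*(b) $\sup_r|P(n^{1/2}T^*\le r\mid\mathbf O)-\Phi(r/\sigma_m)|\to0$ in probability.*

*(c) The replicate $T^\dagger$ satisfies (3.2). The replicate $T^*$ satisfies (3.2) if and only if $\kappa=0$ or $\Gamma=0$.*

*Parts (b) and (c) also hold conditionally on $\mathcal D$.*

The proof is in Section S1. Under these assumptions, the conclusion of GY thus holds unchanged for imputation at $\hat\theta$. With posterior draws, the omitted variance is $\lambda/m$, which may be small in practice. This is in line with their three correctly specified simulation scenarios: coverage is near nominal, but the signed relative bias of the bootstrap variance increases with $m$ for every estimator.

**Remark 1.** The conditions listed by GY cannot replace Assumption 2. Let $C$ be standard Cauchy, $U\sim N(\theta,1)$ and $\epsilon\sim N(0,1)$, all independent, with $\theta_0=0$ and the prior of Example 1. Observe $(C,U)$, and let $Y=\rho(\theta C)+\epsilon$ be always missing, where $\rho(x)=x^2/(1+x^2)$. Estimate $EY$ by the sample mean.

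The observed data follow a normal location model. The function $\bar\psi_\theta=\rho(\theta C)$ is bounded, smooth in $\theta$ and monotone in $|C|$, and the GY conditions hold. However, $E\rho(\theta C)=|\theta|/(1+|\theta|)$ and $\operatorname{var}\rho(\theta C)\le|\theta|$. The parameter draws are independent of the $C_i$, so

$$
W_n=m^{-1}\sum_j n^{1/2}|\theta^{*(j)}|+N(0,1/m)+o_P(1).
$$

The limit has positive mean. With symmetric weights, both replicates are symmetric, so neither is consistent.

## 5. Extensions

### 5.1 Missingness not at random and partially observed outcomes

The proof never refers to which components are missing or why. Since $O$ includes $R$, the density $k_\theta$ may involve a model for the missingness mechanism. Theorem 1 therefore covers missing outcomes, missing confounders and missingness not at random whenever its assumptions hold.

### 5.2 Nonregular estimators

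Under (2.2), replace $\psi(L_i^{*(j)})$ by $\psi_i(\mathbf L^{*(j)})$ and $\bar\psi_\theta(O_i)$ by $E_\theta\{\psi_i(\mathbf L)\mid\mathbf O\}$ throughout. Equations (4.1) and (4.2) remain true, but (4.3) is no longer automatic.

**Corollary 1.** *Suppose that (2.2) and Assumptions 1–3 hold, and that (4.3) holds with a block diagonal $\Sigma$. Compute $\Gamma$, $v$ and $\sigma_m^2$ from $\Sigma$, and suppose $\sigma_m^2>0$. Then the conclusions of Theorem 1 hold.*

The proof in Section S1 applies word for word, since it uses (2.1) only through (4.2) and (4.3). The added condition cannot be omitted, even for matching.

**Proposition 1.** *Let $X\sim\mathrm{Uniform}(0,1)$, $A\sim\mathrm{Bernoulli}(\theta)$ and a fair sign $\epsilon$ be independent, with $\theta\in(1/4,3/4)$ and $\theta_0=1/2$. Let $Y(1)=0$ and $Y(0)=\epsilon$, and let $X$ be missing exactly when $Y=-1$. For single nearest neighbor matching with replacement and any fixed $m\ge2$, the replicate $T^*=T^\dagger$, computed with $\hat\Gamma=0$, fails (3.2).*

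Here $X$ is missing at random, and the imputation density is uniform for every $\theta$. Thus $\hat\Gamma=0$ is the exact value of $\Gamma$, and the failure has nothing to do with the parameter draws.

## 6. Conclusion

For regular estimators under Assumptions 1–3, wild bootstrap inference after MI reduces to limit theorems for independent sums and one change of measure. Posterior draws require one extra term in the replicate. Matching on imputed covariates can require a further correction for covariances between units, which we do not provide.

## Supplementary material

### S1. Proof of Theorem 1

**Step 1: the limit under $Q$.** Denote the normal limit in (4.3) by $((\alpha,\beta),(\eta_1,\zeta_1),\dots,(\eta_m,\zeta_m))$. Its blocks are independent, and

$$
\operatorname{var}\eta_j=v,\qquad E(\eta_j\zeta_j^{\mathsf T})=\Gamma,\qquad\operatorname{var}\zeta_j=J.
$$

Under $Q$ and given $\mathbf O$, the variables $n^{1/2}(\theta^{*(j)}-\hat\theta)$ are independent of one another and of the $V_i$. By Assumption 1, their conditional characteristic functions converge in probability to that of $N(0,\kappa\mathcal I^{-1})$. By bounded convergence, they converge jointly with $n^{-1/2}\sum_iV_i$. Their limits $\gamma_j\sim N(0,\kappa\mathcal I^{-1})$ are independent of one another and of the blocks above. Hence, by (4.2) and Assumption 1, jointly under $Q$,

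$$
W_n\Rightarrow W=\alpha+\frac1m\sum_j\eta_j,\qquad
h_{nj}:=n^{1/2}(\theta^{*(j)}-\theta_0)\Rightarrow h_j=\mathcal I^{-1}\beta+\gamma_j .
$$

Taylor's theorem applied to (4.1) gives

$$
\log\Lambda_n=\sum_j\Big(h_{nj}^{\mathsf T}\,n^{-1/2}\sum_i\dot\ell_{ij}-\tfrac12h_{nj}^{\mathsf T}Jh_{nj}\Big)+o_Q(1).
$$

To check the remainder, put $\omega_\delta=\sup_{|\theta-\theta_0|\le\delta}\|\ddot\ell_\theta-\ddot\ell\|$ for small $\delta>0$. With probability tending to one, $|\theta^{*(j)}-\theta_0|\le\delta$. The $j$th remainder is then at most

$$
|h_{nj}|^2\Big\{\Big\|\frac1n\sum_i\ddot\ell_{ij}+J\Big\|+\frac1n\sum_i\omega_\delta(Z_i^{*(j)})\Big\}.
$$

Here $h_{nj}=O_Q(1)$. The expression in braces converges in probability to $E\omega_\delta$, which tends to zero with $\delta$ by dominated convergence. Therefore, under $Q$,

$$
(W_n,\Lambda_n)\Rightarrow(W,\Lambda),\qquad
\Lambda=\prod_j\exp\big(h_j^{\mathsf T}\zeta_j-\tfrac12h_j^{\mathsf T}Jh_j\big). \tag{S.1}
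$$

**Step 2: the return to $P$.** For constants $s$ and $h$, the normal moment generating function gives

$$
E\exp\big(\mathrm is\eta_j+h^{\mathsf T}\zeta_j-\tfrac12h^{\mathsf T}Jh\big)=\exp\big(\mathrm is\Gamma h-\tfrac12s^2v\big).
$$

Apply this with $s=t/m$, conditionally on $(\alpha,\beta,\gamma_1,\dots,\gamma_m)$. Taking $t=0$ shows that $E\Lambda=1$. For general $t$,

$$
\begin{aligned}
E(e^{\mathrm itW}\Lambda)
&=e^{-t^2v/(2m)}\,E\exp\Big\{\mathrm it\Big(\alpha+\Gamma\mathcal I^{-1}\beta+\frac1m\sum_j\Gamma\gamma_j\Big)\Big\}\\
&=\exp\{-t^2(\sigma_m^2+\kappa\lambda/m)/2\}.
\end{aligned} \tag{S.2}
$$

Since $E_Q\Lambda_n=1=E\Lambda$, for each $b>0$ we have

$$
E_Q(\Lambda_n-b)_+=1-E_Q\min(\Lambda_n,b)\to E(\Lambda-b)_+ .
$$

The limit vanishes as $b\to\infty$, so $\Lambda_n$ is uniformly integrable under $Q$. Thus (S.1) yields

$$
E_Pe^{\mathrm itW_n}=E_Q(e^{\mathrm itW_n}\Lambda_n)\to E(e^{\mathrm itW}\Lambda),
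$$

and (S.2) proves (a).

Moreover, every event $F$ satisfies $P(F)\le bQ(F)+E_Q(\Lambda_n-b)_+$. So every $o_Q(1)$ term is also $o_P(1)$.

**Step 3: the bootstrap.** Let $\xi$ be the vector (3.1) with $\theta_0,\Gamma,\mathcal I$ in place of their estimates. Its coordinates are $n^{-1/2}(\bar\psi_i+\Gamma\mathcal I^{-1}\bar S_i)$ and $n^{-1/2}e_{ij}/m$. By (4.3), $\|\xi\|_2\to\sigma_m$ and $\|\xi\|_\infty\to0$ in probability under $Q$, and hence under $P$. By the triangle inequality and Assumption 3,

$$
\|\hat\xi-\xi\|_2\le2\|\bar\psi_{\hat\theta}-\bar\psi\|_n
+|\hat\Gamma\hat{\mathcal I}^{-1}|\,\|\bar S_{\hat\theta}-\bar S\|_n
+|\hat\Gamma\hat{\mathcal I}^{-1}-\Gamma\mathcal I^{-1}|\,\|\bar S\|_n=o_P(1).
$$

So $\|\hat\xi\|_2\to\sigma_m$ and $\|\hat\xi\|_\infty\to0$ in probability as well.

We use the Berry–Esseen inequality (Feller, 1971, Section XVI.5). For independent centered $X_k$ with total variance $s^2>0$, it states that

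$$
\sup_r\Big|P\Big(\sum_kX_k\le r\Big)-\Phi(r/s)\Big|\le6s^{-3}\sum_kE|X_k|^3.
$$

Applying it to $X_k=\hat\xi_ku_k$ given $\mathcal D$, we get

$$
\sup_r\big|P(n^{1/2}T^*\le r\mid\mathcal D)-\Phi(r/\|\hat\xi\|_2)\big|\le6c_u\frac{\|\hat\xi\|_\infty}{\|\hat\xi\|_2}=o_P(1).
$$

This proves (b) given $\mathcal D$.

Convolution does not increase the supremum distance between distribution functions. The same bound therefore holds for $n^{1/2}T^\dagger$ with normal variance $\|\hat\xi\|_2^2+\kappa\hat\lambda/m$, which converges in probability to $\sigma_m^2+\kappa\lambda/m$.

The distances to the two limiting normal laws are bounded by one, so they tend to zero in mean. By the tower property, the same limits hold given $\mathbf O$. Finally, the distribution functions in (a) converge uniformly because their limit is continuous. Comparing the variances proves (c), since $\lambda=0$ exactly when $\Gamma=0$. ∎

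**Remark S1.** Theorem 1 also holds for the multinomial weights $u_k=M_k-1$, where $(M_k)$ counts $N=n(m+1)$ uniform draws from $N$ cells. Then $n^{1/2}T^*$ is a sum of $N$ independent draws from the coordinates of the centered vector $\hat\xi^c$. By (4.3) and Step 2,

$$
\|\hat\xi^c-\xi\|_2\le\|\hat\xi-\xi\|_2+N^{-1/2}\Big|\sum_k\xi_k\Big|=o_P(1).
$$

Step 3 now applies with $\hat\xi^c$ in place of $\hat\xi$ and $c_u=1$.

### S2. Sufficient conditions for Assumption 3

Let $g_\theta$ be $\bar\psi_\theta$ or a coordinate of $\bar S_\theta$, and put $d_\theta=(g_\theta-g_{\theta_0})^2$. GY assume that $g_\theta$ is continuous in $\theta$ and that the $d_\theta$ belong to a Donsker class.

The Donsker property gives $\sup_\theta|n^{-1}\sum_id_\theta(O_i)-Ed_\theta|=o_P(1)$ and $\sup_\theta\operatorname{var}d_\theta<\infty$. Continuity gives $d_\theta\to0$ pointwise as $\theta\to\theta_0$. By Chebyshev's inequality, the means $Ed_\theta$ are then bounded near $\theta_0$. Hence $d_\theta$ is bounded in $L^2$ there, and $Ed_\theta\to0$ by uniform integrability. Since $\hat\theta$ is consistent, (4.4) follows.

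Under Assumptions 1 and 2 and condition (4.4), one may use score-based estimates of the kind in Robins and Wang (2000):

$$
\hat{\mathcal I}=\frac1n\sum_i\bar S_{\hat\theta}(O_i)\bar S_{\hat\theta}(O_i)^{\mathsf T},\qquad
\hat\Gamma=\frac1{nm}\sum_{i,j}\psi(L_i^{*(j)})\,\dot\ell_{\hat\theta}(Z_i^{*(j)})^{\mathsf T}.
$$

The first is consistent by (4.4). It is thus positive definite with probability tending to one, which suffices. In the second, replacing $\hat\theta$ by $\theta_0$ causes a change of at most

$$
\max_{i,j}|\psi(L_i^{*(j)})|\;|\hat\theta-\theta_0|\;O_Q(1)=o_Q(1),
$$

by Assumption 2 and (4.3). The law of large numbers then gives $\hat\Gamma=\Gamma+o_Q(1)$. Step 2 above, which does not use Assumption 3, transfers this to $P$.

### S3. Proof of Proposition 1

Let $K_i$ be the number of treated units whose nearest control is unit $i$. Treated outcomes are zero, so the matching estimator is exactly $n^{-1}\sum_i\psi_i$ with $\psi_i=-(1+K_i)Y_i$. We use this formula also when a treatment group is empty. The target is $\tau=0$.

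We use Lemma 3 of Abadie and Imbens (2006). For i.i.d. data with overlap, and a covariate density bounded above and away from zero on a compact convex support, every moment of $K_i$ is bounded uniformly in $n$. In particular, (2.2) and the moment conditions of GY hold. Their other conditions hold because only the Bernoulli factor of the likelihood involves $\theta$.

**Reduction to a covariance.** Write $\psi_{ij}=\psi_i(\mathbf L^{*(j)})$. Each completed data set has the law of the full sample, in which the control outcomes are independent fair signs given all treatments and covariates. Hence $E(\psi_{1j}\psi_{2j})=0$. The fourth moment bound for sums of independent signs, together with Minkowski's inequality, gives

$$
EW_n^4\le3E(1+K_1)^4\le C.
$$

The completed data sets are i.i.d. given $\mathbf O$, so $E(nT^{*2})=E(m^{-1}\sum_j\psi_{1j})^2$. Expanding $W_n^2$ therefore gives

$$
EW_n^2-E(nT^{*2})=(1-1/m)(n-1)c_n,\qquad c_n=E(\psi_{11}\psi_{22}). \tag{S.3}
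$$

Suppose (3.2) held. The unconditional distribution functions of $W_n$ and $n^{1/2}T^*$ would then differ uniformly by $o(1)$. For every $b>0$, this would give

$$
EW_n^2\le E\min(W_n^2,b)+C/b\le E(nT^{*2})+C/b+o(1).
$$

By (S.3), it suffices to show that $\liminf nc_n>0$.

**A formula for $c_n$.** Only the case $A_1=A_2=0$ contributes. Fix units $3,\dots,n$ with their imputations, and place controls 1 and 2 at $x$ and $y$.

In the first data set, $1+K_1=F(x)-D(x,y)$. Here $F(x)$ is the value of $1+K_1$ with unit 2 deleted, and $D(x,y)\ge0$ counts the treated units whose nearest control is 2 and whose second nearest is 1. Likewise, in the second data set, $1+K_2=F'(y)-D'(x,y)$, with the roles of the two units exchanged.

A control has the same position in both data sets if its outcome is $+1$, and independent positions otherwise. Let $x,x',y,y'$ be independent uniform variables. Summing over the four outcome patterns, each of probability $1/16$, gives

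$$
16c_n=E\big[D(x,y)\{D'(x,y)-D'(x',y)-D'(x,y')+D'(x',y')\}\big]. \tag{S.4}
$$

The terms in $F'$ cancel. The term in $F$ has mean zero because the expression in braces changes sign when $y$ and $y'$ are exchanged. The fourth product in (S.4) is nonnegative, so we need only bound the other three.

**The first product has mean at least a positive constant times $1/n$.** For large $n$, the event $1/n<y-x<2/n$ has probability at least $1/(2n)$. Fix such $x$ and $y$. Call a unit $i\ge3$ *near* if it lies within $2/n$ of $[x,y]$ in either data set.

A unit is near with probability at most $12/n$. It is treated and lies in a specified half of $(x,y)$ with probability at least $1/(4n)$. Consider the event that exactly two units are near, both treated, with one in each half. Its probability is at least

$$
(n-2)(n-3)(4n)^{-2}(1-12/n)^{n-4}\to e^{-12}/16 .
$$

On this event, $D(x,y)\ge1$ and $D'(x,y)\ge1$.

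**The two subtracted products have mean $o(1/n)$.** Divide $[0,1]$ into $\lceil n^{9/10}\rceil$ cells of equal length $\delta$. Consider the event that, in both data sets, each cell contains at least one control and at most $2n\delta$ units from $3,\dots,n$. By binomial tail bounds, its complement has probability $O\{n\exp(-cn^{1/10})\}$ for some $c>0$.

On this event, a treated unit counted by $D(x,y)$ or $D'(x,y)$ is within $\delta$ of both $x$ and $y$. So, for all $x$ and $y$, both counts are at most $6n\delta\,\mathbf 1\{|x-y|\le2\delta\}$. The counts never exceed $n$. Each subtracted product therefore has mean at most

$$
(6n\delta)^2(4\delta)^2+O\{n^3\exp(-cn^{1/10})\}=O(n^{-8/5}).
$$

Thus $\liminf nc_n>0$. ∎

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* **74**, 235–267.

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica* **84**, 781–807.

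Bartlett, J. W. and Hughes, R. A. (2020). Bootstrap inference for multiple imputation under uncongeniality and misspecification. *Statistical Methods in Medical Research* **29**, 3533–3546.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Guan, Q. and Yang, S. (2024). A unified inference framework for multiple imputation using martingales. *Statistica Sinica* **34**, 1649–1673. Our statements refer to the version of arXiv:1911.04663 bearing this title.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statistical Science* **9**, 538–558.

Nielsen, S. F. (2000). The stochastic EM algorithm: estimation and asymptotic results. *Bernoulli* **6**, 457–489.

Nielsen, S. F. (2003). Proper and improper multiple imputation. *International Statistical Review* **71**, 593–607.

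Pauly, M. (2011). Weighted resampling of martingale difference arrays with applications. *Electronic Journal of Statistics* **5**, 41–52.

Robins, J. M. and Wang, N. (2000). Inference for imputation estimators. *Biometrika* **87**, 113–124.

Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys*. Wiley.

Schenker, N. and Welsh, A. H. (1988). Asymptotic results for multiple imputation. *Annals of Statistics* **16**, 1550–1566.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

von Hippel, P. T. and Bartlett, J. W. (2021). Maximum likelihood multiple imputation: faster imputations and consistent standard errors without posterior draws. *Statistical Science* **36**, 400–420.

Wang, N. and Robins, J. M. (1998). Large-sample theory for parametric multiple imputation procedures. *Biometrika* **85**, 935–948.

Yu, S., D'Agostino McGowan, L. and Williamson, B. D. (2026). Robust variance estimation for multiple imputation using predictive mean matching or parametric imputation models. arXiv:2610.12215.
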